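\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulenv}[theorem]{Rule}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{\dagger}

\title[A corrected estimate for iterated Lavrentiev regularization]{A heuristic rule for iterated Lavrentiev regularization: a counterexample and a short proof of a corrected error estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Singh and Sharma (arXiv:2610.26966, Theorem~3.8) state the bound $\|x_{k_*}-x^\dg\|\le C_8(\sqrt{\delta_*}+\sqrt\delta)$ for the iterated Lavrentiev method, where $k_*$ minimizes $\|F(x_k)-y^\delta\|/\alpha_k$ over a finite window, $\delta_*$ is the residual at $k_*$, and $\delta$ is the noise norm. We show that this theorem is false as stated. For a fixed monotone potential operator on $\mathbb R^3$, and data satisfying all its hypotheses, the error exceeds $1$ while $\delta_*\le\delta\to0$. The faulty step is the claim that $k_*$ does not exceed an a~priori index $k_*^\delta$. With $k_*\le k_*^\delta$ added to the hypotheses, we give a short self-contained proof of the bound, with the same constant. It consists of one induction, which confines the error to a ball around the linear bias, and the expansion of one square. The added hypothesis can be replaced by a computable test, and it is unnecessary when $F$ is affine.
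\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and the method}

Let $X$ be a real Hilbert space, let $F:\D(F)\subset X\to X$ be monotone, and let $x^\dg$ solve $F(x)=y$. The task is to approximate $x^\dg$ from data $y^\delta$ when $\delta:=\|y-y^\delta\|$ is unknown. Given an initial guess $x_0$, the iterated Lavrentiev method of Bakushinsky and Smirnova \cite{BS} is
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-(A_k+\alpha_kI)^{-1}\bigl(F(x_k)-y^\delta+\alpha_k(x_k-x_0)\bigr),\qquad A_k:=F'(x_k).
\end{equation}
The parameters $\alpha_k>0$ tend to zero and satisfy $1\le\alpha_k/\alpha_{k+1}\le\mu$ for a fixed $\mu>1$. We write $\rho_k:=\|F(x_k)-y^\delta\|$ for the residuals.

\subsection{Stopping rules with and without the noise level}

The stopping rules of \cite{BS} and of Mahale and Nair \cite{MN} use $\delta$. Rules that avoid it, in the tradition of Hanke and Raus \cite{HR}, were studied by Jin and Wang \cite{JW} for the Gauss--Newton method, and by Mahale and Singh \cite{MS} for \eqref{eq:iter} under a structural condition on $F'$.

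Singh and Sharma \cite{SS} instead take $F'$ Lipschitz continuous and self-adjoint. They choose a minimizer $k_*$ of $\rho_k/\alpha_k$ over a window and put $\delta_*:=\rho_{k_*}$. Their main result \cite[Theorem~3.8]{SS} asserts that
\begin{equation}\label{eq:claim}
\|x_{k_*}-x^\dg\|\le C_8\bigl(\sqrt{\delta_*}+\sqrt\delta\bigr)
\end{equation}
under range, noise, smallness and horizon conditions, which we list in Assumption~\ref{ass:SS}. The argument has two parts. The first claims that $k_*\le k_*^\delta$, where $k_*^\delta$ is an a~priori index at which $\alpha_k$ is of order $\sqrt\delta$. The second bounds the error at the indices $1\le k\le k_*^\delta$.

\subsection{What is known, and what this paper adds}

The first part is incorrect, and so is the theorem. It therefore has no proof at full strength. We disprove it, and give a short proof of what remains true.

\begin{center}
\begin{tabular}{lll}
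\toprule
Hypotheses & Estimate \eqref{eq:claim} & Reference\\
\midrule
those of \cite[Theorem~3.8]{SS} & false for every constant & Theorem~\ref{thm:counter}\\
the same, and $k_*\le k_*^\delta$ & true & Corollary~\ref{cor:main}(i)\\
the same, and $\|x_{k_*}-x_0\|\le\rho_0/\alpha_0$ & true & Corollary~\ref{cor:main}(ii)\\
the same, and $F$ affine & true & Corollary~\ref{cor:main}(iii)\\
\bottomrule
\end{tabular}
\end{center}

\smallskip
All three positive statements hold with the original constant $C_8$, and they include the case $k_*=0$, which \cite{SS} excludes. They follow from Theorem~\ref{thm:main}, which needs no noise condition and has one smallness condition in place of three.

The closest earlier argument is the second part of the proof in \cite{SS}, which runs parallel to Jin's proof of \cite[Proposition~2.1]{Jin} for the Gauss--Newton method. It solves a quadratic recursion for the error and then a linear one. It then exchanges $F'(x^\dg)$ for $A_k$ in the linear bias
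\[
b_k:=\alpha_k\bigl(F'(x^\dg)+\alpha_kI\bigr)^{-1}(x_0-x^\dg),
\]
bounds the perturbed bias by a weighted residual, and transfers that residual to the next iterate. We replace these steps by the single inequality
\[
\|x_{k+1}-x^\dg-b_k\|\le\|b_k\|+s\,\delta/\alpha_k,\qquad 1\le s\le2,
\]
valid for $k<k_*^\delta$ under the smallness conditions. When it is squared, $\|b_k\|^2$ cancels, so the bias never has to be estimated by a residual.

The ingredients are classical. Comparison with the linear bias is standard for regularized Newton methods \cite{BNS,Jin}, and comparison points like $x^\dg+b_k$ occur in Neubauer's analysis of Tikhonov regularization \cite{Neu}. Expanding a square against a range condition is the device of Engl, Kunisch and Neubauer \cite{EKN}. We apply it around the moving centre $x^\dg+b_k$ instead of $x_0$.

\subsection{Outline and notation}

Section~\ref{sec:prelim} states the rule and the hypotheses. Section~\ref{sec:main} proves the corrected estimate, and Section~\ref{sec:counter} gives the counterexample. No result of \cite{SS} is used. We write $e_k:=x_k-x^\dg$ and $A:=F'(x^\dg)$, and $B_r$ is the open ball of radius $r$ about $x^\dg$. The iterates always refer to the data $y^\delta$.

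\section{Preliminaries, assumptions, and the heuristic rule}\label{sec:prelim}

\begin{rulenv}[{\cite[Rule~2.1]{SS}}]\label{rule}
Given a horizon $K$, let $K_\infty$ be the largest $k\le K$ such that $x_0,\dots,x_k$ lie in $\D(F)$. Let $k_*$ minimize $\rho_k/\alpha_k$ over $0\le k\le K_\infty$, and set $\delta_*:=\rho_{k_*}$.
\end{rulenv}

\begin{assumption}\label{ass:basic}
\begin{itemize}
\item[(i)] $F$ is monotone and is Fr\'echet differentiable on $B_r\subset\D(F)$. On this ball $\|F'(x)\|\le\alpha_0$, and $F'$ has Lipschitz constant $L>0$.
\item[(ii)] $e_0=Av$ for some $v\in X$.
\item[(iii)] $A$ is self-adjoint.
\end{itemize}
\end{assumption}

Part (i) has two standard consequences. Integration along a segment gives
\begin{equation}\label{eq:taylor}
\|F(z)-F(x)-F'(x)(z-x)\|\le\tfrac L2\|z-x\|^2,\qquad x,z\in B_r.
\end{equation}
Moreover, $T=F'(x)$ satisfies $\ip{Tu}{u}\ge0$ for $x\in B_r$. For $\alpha>0$ the operator $T+\alpha I$ is therefore invertible, and $\|(T+\alpha I)u\|^2\ge\|Tu\|^2+\alpha^2\|u\|^2$. Hence
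\begin{equation}\label{eq:res}
\|(T+\alpha I)^{-1}\|\le1/\alpha,\qquad\|(T+\alpha I)^{-1}T\|\le1 .
\end{equation}

The rest of this section serves only for the comparison with \cite{SS}. For $e_0\ne0$, $0<\kappa<1$ and $\ell:=L\|v\|$, the constants of that paper are
\begin{gather*}
C=\frac{2\mu(1+\alpha_0)}{1-\mu\ell},\qquad
C_1=\Bigl(2C+\frac{C^2}2\Bigr)\ell+\Bigl(C^2+\frac{C^3}2\Bigr)\ell^2,\\
\tau=1+C\ell+\Bigl((1+C_1)\mu^2+\frac{C^2\ell}2\Bigr)\frac{\|v\|}{\|e_0\|},\qquad
c=\frac{\kappa^2}{\mu^2\tau^2},\qquad
C'=\frac{2\mu(1+\alpha_0/c)}{1-\mu\ell},\\
C_3=\frac{2\mu}{1-\mu(1+C'/2)\ell},\qquad
D=\frac{C_3}{1-C_3\ell},\qquad E=1+(2+C'/2)D\ell,\\
C_5=\sqrt{2\ell}\,(D+E)+D\ell,\qquad
C_7=\frac{E}{1-C_5}\Bigl(\sqrt{2\|v\|}+\sqrt{\|e_0\|/c}\Bigr).
\end{gather*}
The constant $C_8$ is the maximum of $C_7$ and another constant, so $C_7\le C_8$. Let $\hat k$ be the first index with $\alpha_k^2\le\delta/\|e_0\|$, and let $k_*^\delta$ be the first index with $\alpha_k^2\le c\delta/\|e_0\|$.

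\begin{assumption}[hypotheses of {\cite[Theorem~3.8]{SS}}]\label{ass:SS}
Assumption~\ref{ass:basic} holds, $v\in\N(A)^\perp$, and $F'(x)$ is self-adjoint for all $x\in B_r$. Furthermore:
\begin{itemize}
\item[(H1)] $\mu\ell+\mu\sqrt{2\ell(1+\alpha_0/c)}\le1$, \ $2\mu\ell+\mu(1+C'/2)\ell<1$, \ $C_5<1$, \ and $r>C'\alpha_0\|v\|$;
\item[(H2)] $0<\delta<\alpha_0\|e_0\|$, and $\rho_k\ge\kappa\delta$ along the whole orbit of \eqref{eq:iter};
\item[(H3)] $K_\infty\ge\hat k$ and $k_*\ge1$.
\end{itemize}
\end{assumption}

The condition on $r$ is the one imposed in \cite[Lemma~3.5]{SS}. The remaining inequalities assumed in \cite[Lemmas~3.3 and~3.5]{SS} follow from (H1), $c<1$ and $\|e_0\|\le\alpha_0\|v\|$.

\section{Well-definedness of the method and error estimates}\label{sec:main}

Throughout this section Assumption~\ref{ass:basic} holds, and $\gamma>0$ is a number with
\begin{equation}\label{eq:small}
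q:=2\mu^2L(\|v\|+\gamma)\le1,\qquad 2\alpha_0(\|v\|+\gamma)<r .
\end{equation}
Put $s:=1+2L\gamma$. Then $1\le s\le2$ and $L\|v\|\le\frac12$.

\begin{lemma}\label{lem:ball}
Let $0<\alpha\le\alpha_0$ and $\delta\le\gamma\alpha^2$. Let $b=Aw$, where $\|w\|\le\|v\|$ and $\|b\|\le\alpha\|v\|$. If $e=x-x^\dg$ satisfies
\begin{equation}\label{eq:ball}
\|e-b\|\le\|b\|+s\,\delta/\alpha,
\end{equation}
then $x\in B_r$ and
\[
(1-L\|v\|)\,\|e\|^2\le2\|v\|\,\|F(x)-y^\delta\|+s^2(4\|v\|+\gamma)\,\delta .
\]
\end{lemma}

\begin{proof}
We have $\|e\|\le2\|b\|+2\delta/\alpha\le2\alpha(\|v\|+\gamma)<r$. Squaring \eqref{eq:ball} and cancelling $\|b\|^2$ gives
\[
\|e\|^2\le2\ip{e}{Aw}+2s\|b\|\frac\delta\alpha+s^2\frac{\delta^2}{\alpha^2}
\le2\|v\|\,\|Ae\|+(2s\|v\|+s^2\gamma)\,\delta,
\]
where we used $A=A^*$. By \eqref{eq:taylor},
\begin{equation}\label{eq:Ae}
\|Ae\|\le\|F(x)-y^\delta\|+\delta+\tfrac L2\|e\|^2 .
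\end{equation}
Insert this and use $2+2s\le4s^2$.
\end{proof}

The bias $b_k=\alpha_k(A+\alpha_kI)^{-1}e_0$ equals $Aw_k$, where $w_k=\alpha_k(A+\alpha_kI)^{-1}v$. Write $\beta_k:=\|b_k\|$ and $\eta_k:=\delta/\alpha_k$. By \eqref{eq:res}, $\|w_k\|\le\|v\|$ and $\beta_k\le\alpha_k\|v\|$. Thus $b=b_k$ is admissible in Lemma~\ref{lem:ball} with $\alpha=\alpha_k$.

\begin{lemma}\label{lem:induction}
If $\delta\le\gamma\alpha_k^2$, then $x_0,\dots,x_{k+1}$ are defined and lie in $B_r$, and
\begin{equation}\label{eq:invariant}
\|e_{k+1}-b_k\|\le q\beta_k+s\eta_k .
\end{equation}
\end{lemma}

\begin{proof}
For every $j$ we have $\alpha_j(e_0-b_j)=Ab_j$. Hence $(A+\alpha_jI)(b_j-b_{j+1})=(\alpha_j/\alpha_{j+1}-1)Ab_{j+1}$, and \eqref{eq:res} gives
\begin{equation}\label{eq:drift}
\|b_j-b_{j+1}\|\le(\mu-1)\beta_{j+1},\qquad\text{so that}\qquad\beta_j\le\mu\beta_{j+1}.
\end{equation}
Set $m:=2\mu-1$. We show by induction that, for $0\le j\le k+1$,
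\begin{equation}\label{eq:hyp}
x_j\in B_r\qquad\text{and}\qquad\|e_j-b_j\|\le m\beta_j+s\eta_j .
\end{equation}
This holds for $j=0$, because $\|e_0\|\le\alpha_0\|v\|<r$ and $\|e_0-b_0\|=\|Ab_0\|/\alpha_0\le\beta_0$.

Assume \eqref{eq:hyp} for some $j\le k$, and let $p:=x^\dg+b_j\in B_r$. Since $\alpha_j(x_0-p)=Ab_j$, the iteration \eqref{eq:iter} can be written as
\[
(A_j+\alpha_jI)(x_{j+1}-p)=(y^\delta-y)+\bigl[F(p)-F(x_j)-A_j(p-x_j)\bigr]-\bigl[F(p)-y-Ab_j\bigr].
\]
Both brackets are Taylor remainders. Using \eqref{eq:taylor}, \eqref{eq:res}, $\beta_j\le\alpha_j\|v\|$ and $\eta_j\le\alpha_j\gamma$, we obtain
\begin{align*}
\|e_{j+1}-b_j\|
&\le\eta_j+\frac L{2\alpha_j}\bigl((m\beta_j+s\eta_j)^2+\beta_j^2\bigr)\\
&\le L\Bigl(\frac{m^2+1}2\|v\|+ms\gamma\Bigr)\beta_j+\Bigl(1+\frac{s^2}2L\gamma\Bigr)\eta_j
\ \le\ q\beta_j+s\eta_j .
\end{align*}
The last step uses $s\le2$, $(m^2+1)/2\le2\mu^2$ and $2m\le2\mu^2$. This is \eqref{eq:invariant} at the index $j$. Since $q\le1$, Lemma~\ref{lem:ball} gives $x_{j+1}\in B_r$. Finally, by \eqref{eq:drift} and $\eta_j\le\eta_{j+1}$,
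\[
\|e_{j+1}-b_{j+1}\|\le\mu\beta_{j+1}+s\eta_{j+1}+(\mu-1)\beta_{j+1},
\]
which is \eqref{eq:hyp} for $j+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} and \eqref{eq:small} hold. Suppose that either
\begin{itemize}
\item[(a)] $k\ge1$ and $\delta\le\gamma\alpha_{k-1}^2$, or
\item[(b)] $\delta\le\gamma\alpha_0^2$, the iterate $x_k$ is defined, and $\|x_k-x_0\|\le\rho_0/\alpha_0$.
\end{itemize}
Then $x_k\in B_r$ and
\begin{equation}\label{eq:main}
(1-L\|v\|)\,\|x_k-x^\dg\|^2\le2\|v\|\,\rho_k+s^2(4\|v\|+\gamma)\,\delta .
\end{equation}
\end{theorem}

\begin{proof}
In case (a), Lemma~\ref{lem:induction} shows that Lemma~\ref{lem:ball} applies with $b=b_{k-1}$ and $\alpha=\alpha_{k-1}$. In case (b), the bound $\|F'\|\le\alpha_0$ gives $\rho_0\le\alpha_0\|e_0\|+\delta$, so $\|e_k-e_0\|\le\|e_0\|+\delta/\alpha_0$. Lemma~\ref{lem:ball} then applies with $b=e_0=Av$ and $\alpha=\alpha_0$.
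\end{proof}

To recover the form \eqref{eq:claim}, it remains to compare constants.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:basic}, (H1) and $\delta<\alpha_0\|e_0\|$ hold, and let $k_*$ be chosen by Rule~\ref{rule}. Then \eqref{eq:claim} holds, even with $C_7$ in place of $C_8$, in each of the following cases:
\begin{itemize}
\item[(i)] $k_*\le k_*^\delta$, which is automatic if $K\le k_*^\delta$;
\item[(ii)] $\|x_{k_*}-x_0\|\le\rho_0/\alpha_0$, which is automatic if $k_*=0$;
\item[(iii)] $F$ is affine.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\gamma:=\|e_0\|/c$. Then $\|v\|+\gamma\le\|v\|(1+\alpha_0/c)$, so the first and last conditions in (H1) imply \eqref{eq:small}. From $1/c\ge\tau\ge\|v\|/\|e_0\|$ we get $\gamma\ge\|v\|$. In particular, $\delta<\alpha_0^2\|v\|\le\gamma\alpha_0^2$.

Case (ii) is now case (b) of Theorem~\ref{thm:main}, and case (i) with $k_*\ge1$ is case (a). If $F$ is affine and $k\ge1$, then \eqref{eq:iter} says $F(x_k)-y^\delta=\alpha_{k-1}(x_0-x_k)$. For $k_*\ge1$, minimality gives
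\[
\|x_{k_*}-x_0\|=\rho_{k_*}/\alpha_{k_*-1}\le\rho_{k_*}/\alpha_{k_*}\le\rho_0/\alpha_0,
\]
so (iii) implies (ii). Thus \eqref{eq:main} holds at $k_*$ in all cases.

Since $D\ge2$ and $C'/2\ge\alpha_0/c$, we have $E\ge1+2\ell\alpha_0/c\ge s$ and $1-C_5\le1-\ell\le\sqrt{1-\ell}$. Since $\gamma\ge\|v\|$, we have $4\|v\|+\gamma\le(\sqrt{2\|v\|}+\sqrt\gamma)^2$. Hence \eqref{eq:main} yields $\|e_{k_*}\|^2\le C_7^2(\delta_*+\delta)$.
\end{proof}

\begin{remark}
The test in (ii) involves only computed quantities, and $k=0$ passes it. If the minimization in Rule~\ref{rule} is restricted to the indices that pass, the rule remains free of $\delta$. Under the standing hypotheses of Corollary~\ref{cor:main} it then satisfies \eqref{eq:claim} for every horizon. The bound is a~posteriori: we do not assert that $\delta_*\to0$ as $\delta\to0$, for either rule.
\end{remark}

\begin{remark}[non-self-adjoint derivatives]\label{rem:nsa}
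Suppose that only parts (i) and (ii) of Assumption~\ref{ass:basic} hold, and that \eqref{eq:small} holds with $q\le\frac16$. Then in case (a) of Theorem~\ref{thm:main},
\[
\|x_k-x^\dg\|^2\le24\|v\|(\rho_k+\delta)+32\gamma\delta .
\]
Indeed, Lemma~\ref{lem:induction} and the inclusion $x\in B_r$ in Lemma~\ref{lem:ball} do not use $A=A^*$. Put $e=e_k$, $b=b_{k-1}$, $w=w_{k-1}$ and $P=\|v\|\|Ae\|$. As in Kato's inequality for accretive operators \cite{Kato}, we expand $\ip{A(te-w)}{te-w}\ge0$ and optimize over $t>0$. This gives
\[
\ip eb\le P+2\sqrt{P\|e\|\|b\|}\le3P+\tfrac14\bigl(\|e\|^2+\|b\|^2\bigr).
\]
By \eqref{eq:invariant}, $\|e-b\|^2\le\frac12\|b\|^2+8\gamma\delta$. Together these imply $\frac12\|e\|^2\le6P+8\gamma\delta$. Now insert \eqref{eq:Ae} and use $L\|v\|\le\frac1{12}$.
\end{remark}

\section{A counterexample to the original statement}\label{sec:counter}

In the example the iteration behaves linearly until the noise has moved it a distance of about $1$ from $x^\dg$. At that moment a weak nonlinearity cancels most of the residual, and the rule selects this iterate.

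\begin{theorem}\label{thm:counter}
There are a fixed operator $F:\mathbb R^3\to\mathbb R^3$, fixed $x^\dg,x_0,v,(\alpha_k),\mu,L,r,\kappa$, and data $y^{\delta_n}$ with $\delta_n\to0$, with the following property. For all large $n$ and every horizon $K\ge n+1$, Assumption~\ref{ass:SS} holds, Rule~\ref{rule} has the unique minimizer $k_*=n+1$, and
\[
\delta_*\le\delta_n,\qquad\|x_{k_*}-x^\dg\|>1 .
\]
Consequently no constant independent of the data makes \eqref{eq:claim} true under Assumption~\ref{ass:SS}.
\end{theorem}

\begin{proof}
\emph{The operator.} For $x=(\xi_1,\xi_2,\xi_3)$ and $\varepsilon>0$, let
\[
F(x):=\bigl(\xi_1-\psi(x),\ \psi(x),\ 0\bigr),\qquad\psi(x):=\varepsilon(\xi_2-\xi_1-1)_+^2 .
\]
This is the gradient of the convex function $\frac12\xi_1^2+\frac\varepsilon3(\xi_2-\xi_1-1)_+^3$, so it is monotone. With $a=(-1,1,0)^{\mathsf T}$,
\[
F'(x)=\operatorname{diag}(1,0,0)+2\varepsilon(\xi_2-\xi_1-1)_+\,aa^{\mathsf T}.
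\]
The derivative is symmetric, and it has Lipschitz constant $L:=6\varepsilon\ge2\varepsilon\|a\|^3$. Take
\[
x^\dg=y=0,\quad x_0=v=(1,0,0),\quad\alpha_k=2^{1-k},\quad\mu=2,\quad\kappa=\tfrac16,\quad r=1/L .
\]
Then $A=\operatorname{diag}(1,0,0)$, $e_0=Av$ and $v\in\N(A)^\perp$. On $B_r$ we have $\|F'(x)\|\le1+Lr=\alpha_0$. As $\varepsilon\to0$,
\[
\ell\to0,\quad\tau\to5,\quad c\to\tfrac1{3600},\quad C'\to4\cdot7201,\quad D\to4,\quad E\to1,\quad C_5\to0,\quad r\to\infty .
\]
We can therefore fix $\varepsilon>0$ so small that (H1) holds.

\emph{The data.} Put $h:=\alpha_n$, $t:=1+\sqrt{h/\varepsilon}$, and
\[
y^\delta:=h\,(0,\ t,\ \tfrac15),\qquad\delta=\delta_n=h\sqrt{t^2+1/25}.
\]
For large $n$ we have $1<t<2$ and $h\le\delta\le6h/5<1$. The third component of $F$ vanishes identically, so
\begin{equation}\label{eq:floor}
\rho_k\ge h/5\ge\delta/6\qquad\text{for all }k .
\end{equation}
Thus (H2) holds. Also $\hat k\le n$, because $\alpha_n^2\le h\le\delta$, and $K_\infty=K$, because $\D(F)=\mathbb R^3$.

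\emph{The iterates.} On the half-space $H:=\{\xi_2-\xi_1<1\}$ we have $F(x)=Ax$. If $x_k\in H$, then
\begin{equation}\label{eq:orbit}
x_{k+1}=(A+\alpha_kI)^{-1}(y^\delta+\alpha_kx_0)=\Bigl(\frac{\alpha_k}{1+\alpha_k},\ \frac{ht}{\alpha_k},\ \frac h{5\alpha_k}\Bigr).
\end{equation}
For $k<n$ the second coordinate is at most $t/2<1$, so $x_{k+1}\in H$. Since $x_0\in H$, formula \eqref{eq:orbit} holds for all $0\le k\le n$. In particular,
\[
x_{n+1}=\Bigl(\frac h{1+h},\ t,\ \frac15\Bigr),\qquad
\psi(x_{n+1})=\varepsilon\Bigl(\sqrt{h/\varepsilon}-\frac h{1+h}\Bigr)_+^2=h+o(h)\quad(n\to\infty).
\]
It follows that $F(x_{n+1})-y^\delta=(0,0,-h/5)+o(h)$. As $\alpha_{n+1}=h/2$, we get
\[
\rho_{n+1}/\alpha_{n+1}\to\tfrac25 .
\]

\emph{The selected index.} At every other index the quotient is at least $\frac12$:
\begin{itemize}
\item for $k=0$, the first component of the residual gives $\rho_0/\alpha_0\ge\frac12$;
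\item for $1\le k\le n$, it gives $\rho_k/\alpha_k\ge2/(1+\alpha_{k-1})\ge\frac23$;
\item for $k\ge n+2$, \eqref{eq:floor} gives $\rho_k/\alpha_k\ge(h/5)/(h/4)=\frac45$.
\end{itemize}
Hence $k_*=n+1$ for large $n$ and every $K\ge n+1$, and (H3) holds. Finally, $\delta_*\le h/4\le\delta$, while $\|x_{k_*}-x^\dg\|\ge t>1$.
\end{proof}

\begin{remark}[location of the error]
The proof of \cite[Lemma~3.3]{SS} bounds its term $I_1$ by $\alpha_k^2\|v\|+\alpha_kL\|e_k\|\|v\|$, which is $O(\alpha_k^2)$. For $F=I$, however, that term equals $\alpha_kv/(1+\alpha_k)$. The resulting estimate $\rho_{\hat k}\le\tau\delta$ is false: in the example above, $\rho_{\hat k}\ge\frac23\alpha_{\hat k}\ge\frac13\sqrt\delta$. This estimate is the basis for \cite[Lemma~3.4]{SS}, and so for the claim $k_*\le k_*^\delta$. In the example $\alpha_{k_*}^2/\delta\to0$, which contradicts that lemma.

The same example disproves the rate $O(\delta^{1/4})$ of \cite[Corollary~3.10]{SS}. Since $e_0=A^pv$ for every $p\ge1$, it also disproves \cite[Theorem~4.3]{SS}.
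\end{remark}

\section{Conclusion}

The hypotheses of \cite[Theorem~3.8]{SS} do not prevent the heuristic rule from stopping far too late, and the theorem fails for that reason. Once $k_*\le k_*^\delta$ is assumed, its conclusion follows, with the original constant, from Lemmas~\ref{lem:ball} and~\ref{lem:induction}. Under the original hypotheses the conclusion also holds for affine operators, and whenever the selected iterate passes the computable test $\|x_{k_*}-x_0\|\le\rho_0/\alpha_0$.

\begin{thebibliography}{99}

\bibitem{BS} A.~Bakushinsky and A.~Smirnova, \emph{Iterative regularization and generalized discrepancy principle for monotone operator equations}, Numer. Funct. Anal. Optim. \textbf{28} (2007), 13--25.

\bibitem{BNS} B.~Blaschke, A.~Neubauer and O.~Scherzer, \emph{On convergence rates for the iteratively regularized Gauss--Newton method}, IMA J. Numer. Anal. \textbf{17} (1997), 421--436.

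\bibitem{EKN} H.~W. Engl, K.~Kunisch and A.~Neubauer, \emph{Convergence rates for Tikhonov regularisation of non-linear ill-posed problems}, Inverse Problems \textbf{5} (1989), 523--540.

\bibitem{HR} M.~Hanke and T.~Raus, \emph{A general heuristic for choosing the regularization parameter in ill-posed problems}, SIAM J. Sci. Comput. \textbf{17} (1996), 956--972.

\bibitem{Jin} Q.~Jin, \emph{A convergence analysis of the iteratively regularized Gauss--Newton method under Lipschitz condition}, arXiv:0803.2373 (2008).

\bibitem{JW} Q.~Jin and W.~Wang, \emph{Analysis of the iteratively regularized Gauss--Newton method under a heuristic rule}, Inverse Problems \textbf{34} (2018), 035001.

\bibitem{Kato} T.~Kato, \emph{On an inequality of Hardy, Littlewood, and P\'olya}, Adv. Math. \textbf{7} (1971), 217--218.

\bibitem{MN} P.~Mahale and M.~T. Nair, \emph{Iterated Lavrentiev regularization for nonlinear ill-posed problems}, ANZIAM J. \textbf{51} (2009), 191--217.

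\bibitem{MS} P.~Mahale and A.~Singh, \emph{Iterative Lavrentiev regularization method under a heuristic rule for nonlinear ill-posed operator equations}, Electron. Trans. Numer. Anal. \textbf{58} (2023), 450--469.

\bibitem{Neu} A.~Neubauer, \emph{Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation}, Inverse Problems \textbf{5} (1989), 541--557.

\bibitem{SS} A.~Singh and H.~Sharma, \emph{A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems}, arXiv:2610.26966 (October 2026).

\end{thebibliography}

\end{document}
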